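\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}

\title{Exact High-Dimensional Distribution Generation\\ through Shallow ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every distribution generated from uniform noise on a cube by a ReLU network, of whatever depth, is generated exactly, from the same noise, by a network with one hidden layer. For fixed noise dimension, the number of neurons is linear in the number of simplicial pieces of the original network, and this is optimal. The corresponding statement for functions is false. We show that the statement for distributions also fails under Gaussian noise, and under uniform noise on a ball of dimension at least three. For histogram distributions of resolution $n$ on $[0,1]^d$, we give an explicit network with $d$ inputs, one hidden layer, at most $3n^d+48n^{d-1}+2d$ nonzero weights, and zero error. Exact generation of almost every such histogram requires $n^d-1$ nonzero weights at any depth.
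\end{abstract}

\section{Introduction}

A generative network is judged by the law of its output, and many different functions produce the same law. Limits on the functions that an architecture can represent therefore need not be limits on the distributions that it can generate.

\citet{PMB}, extending the space-filling construction of \citet{BT}, approximate $d$-dimensional histogram distributions of resolution $n$ from scalar uniform noise. Their networks attain Wasserstein error $\sqrt d/(n2^s)$ with $22\cdot 2^d(n^d+n^{d-1}s)$ nonzero weights and depth of order $ds$. The construction is developed further by \citet{PEB}, and \citet{MTY} reduce its neuron count for $d=2$. \citet{YLW} obtain approximation rates for general targets.

The starting point of \citet{PMB} is an exact statement in dimension one: every histogram with $n$ bins is generated by one hidden layer with at most $3n$ weights. In higher dimensions, they measure their construction against generation from $d$ independent random variables. That benchmark is not itself realized by a network in their paper, and the obvious candidate, the map built from conditional quantiles, is discontinuous. This leaves open how much of the one-dimensional picture (zero error, one hidden layer, three weights per bin) survives.

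The best answer that we can extract from the literature is the following. \citet{HP} prove a piecewise linear version of Moser's theorem, which yields a piecewise linear homeomorphism taking the uniform distribution on $[0,1]^d$ to any given histogram. Their proof is not explicit. Every continuous piecewise linear map is a ReLU network \citep{ABMM}, and \citet{BHRSY} recently showed that two hidden layers always suffice. This route cannot lead to one hidden layer, which fails to represent even $\max(0,x_1,x_2)$ \citep{MB}. For some classes of invertible generators, obstructions to exact generation were found by \citet{KC}.

We show here that the whole one-dimensional picture survives. Moreover, the reduction to one hidden layer applies to \emph{every} distribution that a ReLU network generates from uniform noise on a cube, singular distributions included, and it needs no additional noise. Depth can thus make such a generator smaller, but it does not enlarge the set of distributions that can be generated. Three lower bounds delimit these results. They concern the number of neurons, the shape of the noise, and the number of weights needed for histograms.

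The argument has two parts. A neuron in the first layer creases the input domain along an entire hyperplane. If the creases do not cross inside the domain, they can be used one after another, as when folding a strip of paper. We first show that a simplex can be folded in this way onto any of the targets in question, with exactly the right masses. Cubes of high dimension cannot be treated like this directly. We therefore spread most of the cube over the target without exceeding the target measure anywhere, and use two corners of the cube to supply precisely what is missing. Covering a shape by a strip is an idea from computational geometry \citep{AHMS,DDM}; our task is to control the resulting measure exactly, in every dimension.

Throughout, weights are arbitrary real numbers, and training is not considered.

\subsection{Notation and Definitions}

We write $|K|$ for the volume of a set $K$, $U(K)$ for the uniform distribution on $K$, and $U_k=U([0,1]^k)$. The push-forward of $\mu$ under $f$ is $f\#\mu$, and $W$ is the $1$-Wasserstein distance for the Euclidean norm. The unit vectors of $\R^k$ are $e_1,\dots,e_k$, and $\one$ is their sum. Constants in $O_k(\cdot)$ depend on $k$ only. A simplex in $\R^k$ is always $k$-dimensional. A \emph{dissection} of a polytope is a finite family of simplices with disjoint interiors whose union is the polytope.

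\begin{definition}
Let $\rho(x)=\max(x,0)$ act componentwise. A \emph{ReLU network} with $D\ge1$ hidden layers is a map $\Phi=A_{D+1}\circ\rho\circ A_D\circ\dots\circ\rho\circ A_1$ with affine maps $A_i$. Its \emph{connectivity} $\M(\Phi)$ is the number of nonzero weights and biases. The set of networks from $\R^k$ to $\R^d$ is $\NN_{k,d}$. We say that $\Phi$ \emph{has $T$ pieces} if it is affine on each member of a dissection of $[0,1]^k$ into $T$ simplices.
\end{definition}

A \emph{neuron} is a map $x\mapsto a\rho(\ell(x))$, with $a\in\R^d$ and $\ell$ a nonconstant affine function. Its \emph{crease} is the hyperplane $\{\ell=0\}$. A network is \emph{shallow} if it has one hidden layer, that is, if it is a constant plus a sum of neurons. On $[0,1]^k$, an affine term costs $k$ neurons, since $x_i=\rho(x_i)$. The creases of a shallow network cut $\R^k$ into open \emph{regions}, on each of which the network is affine. Differentiating the sum of neurons gives the following fact.
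\begin{quote}
(J) The jump of the Jacobian of a shallow network across a crease is the same at all points of that crease that lie on no other crease.
\end{quote}

\begin{definition}
The class $\mathcal E[0,1]^d_n$ of \emph{histogram distributions of resolution $n$} consists of the probability densities on $[0,1]^d$ that are equal to a positive constant on each of the $n^d$ grid cubes (\emph{tiles}) of side $1/n$.
\end{definition}

\section{Exact generation with one hidden layer}

We begin with the main result. Its proof rests on Theorem~\ref{thm:mixture} below.

\begin{theorem}\label{thm:main}
For every $k\ge1$, there is a constant $C_k$ with the following property. For every $d$ and every $\Phi\in\NN_{k,d}$ with $T$ pieces, there is a shallow $\Psi\in\NN_{k,d}$ with at most $C_kT$ neurons such that
\[
\Psi\#U_k=\Phi\#U_k .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dissection}, $U_k$ is a connected mixture (Definition~\ref{def:mixture}) of $O_k(T)$ simplices, on each of which $\Phi$ is affine. By \eqref{eq:push}, $\Phi\#U_k$ is a connected mixture of the same size. Now apply Theorem~\ref{thm:mixture}.
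\end{proof}

The constant does not depend on the output dimension, on the shapes of the pieces, or on their volumes. The bound can also be expressed through the architecture. The regions into which $N$ hyperplanes cut a simplex can be dissected into $O_k(N^k)$ simplices in total \citep[Chapter~6]{Mat}. Applying this layer by layer, we see that a generator with $D$ hidden layers of width $N$ can be replaced by a shallow one with $O_{k,D}(N^{kD})$ neurons.

One might hope to do much better, since a shallow network with about $T^{1/k}$ neurons already has $T$ regions, and more inputs give still more regions. The next result rules this out.

\begin{theorem}\label{thm:width}
Let $k\ge1$, $D\ge3$, $m\ge2$, and $J=m^{k(D-2)}$. There is a $\Phi\in\NN_{k,4}$ with $D$ hidden layers of width $O_{k,D}(m)$ and with $O_k(J)$ pieces such that, for every $k'$, every shallow $\Psi\in\NN_{k',4}$ with $\Psi\#U_{k'}=\Phi\#U_k$ has at least $J/2$ neurons.
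\end{theorem}

The linear dependence on $T$ in Theorem~\ref{thm:main} is thus optimal, and the exponent $kD$ cannot be lowered below $k(D-2)$. Theorem~\ref{thm:main} also depends on the geometry of the noise.

\begin{theorem}\label{thm:round}
Let $\gamma$ be the standard Gaussian distribution on $\R^k$, $k\ge2$, or the uniform distribution on the unit ball of $\R^k$, $k\ge3$. Let $\Phi(x)=(x,\max(0,x_1,x_2))$. No shallow $\Psi\in\NN_{k,k+1}$ satisfies $\Psi\#\gamma=\Phi\#\gamma$.
\end{theorem}

Together with \citet{BHRSY}, this determines the number of hidden layers needed to reproduce all ReLU generators from the same noise. It is one for the cube, and two for the distributions in Theorem~\ref{thm:round}. Theorems~\ref{thm:width} and~\ref{thm:round} are proved in Section~\ref{sec:proofs}.

\section{ReLU networks and simplex mixtures}

This section introduces the description of target distributions that we work with and shows how to generate them from a corner of the cube. The noise dimension $k$ is fixed.

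\begin{definition}\label{def:mixture}
A \emph{knot set} is a multiset $V=[v_0,\dots,v_k]$ of $k+1$ points in $\R^d$. We write $\mu_V$ for the law of $\sum_i\lambda_iv_i$, where $\lambda$ is uniform on $\{\lambda\ge0:\sum_i\lambda_i=1\}$. A \emph{face} of $V$ is a sub-multiset of $k$ points. Two knot sets are \emph{adjacent} if they have a common face. A \emph{connected mixture of size $T$} is a finite measure $\sum_{j=1}^Tq_j\mu_{V_j}$, with all $q_j>0$, for which the adjacency graph of $V_1,\dots,V_T$ is connected. We say that the mixture \emph{uses} the $V_j$.
\end{definition}

The measures $\mu_V$ are the classical simplex splines \citep{Mic}. Knots may coincide or be affinely dependent. We identify a simplex $\sigma\subset\R^k$ with its vertex set, so that $\mu_\sigma=U(\sigma)$. If a map $f$ is affine on the convex hull of each $V_j$, then
\begin{equation}\label{eq:push}
f\#\sum_jq_j\mu_{V_j}=\sum_jq_j\mu_{f(V_j)},
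\end{equation}
and adjacent knot sets have adjacent images.

By walking around a spanning tree and dividing each weight among the visits, we can write a connected mixture of size $T$ as
\begin{equation}\label{eq:walk}
\mu=\sum_{j=1}^mq_j\mu_{V_j},\qquad m\le2T,\quad q_j>0,\quad V_j\text{ adjacent to }V_{j+1},
\end{equation}
where $V_1$ is any prescribed knot set of the mixture.

The first two lemmas allow us to connect simplices that do not meet face to face, without changing the measure.

\begin{lemma}\label{lem:link}
Let $\tau\subset\sigma$ be simplices in $\R^k$. Then $U(\sigma)$ is a connected mixture of $O_k(1)$ simplices contained in $\sigma$ that uses both $\tau$ and $\sigma$.
\end{lemma}

\begin{proof}
Suppose that a vertex $w$ of $\tau$ is not a vertex of $\sigma$. The other vertices of $\tau$ span a hyperplane, which misses some vertex $v$ of $\sigma$. Replace $w$ by $v$. Repeating this gives simplices $\tau=\tau_0,\dots,\tau_r=\sigma$ in $\sigma$, with $r\le k+1$ and consecutive ones adjacent.

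Each $\tau_i$ belongs to a triangulation of $\sigma$ with at most $2k+2$ vertices. To obtain it, start from $\tau_i$ and add the missing vertices of $\sigma$ one at a time, joining each to the boundary faces visible from it. This is the placing triangulation \citep[Section~4.3]{DRS}. Each of these $r+1$ triangulations expresses $U(\sigma)$ as a connected mixture of size $O_k(1)$. Their average is connected through $\tau_0,\dots,\tau_r$.
\end{proof}

\begin{lemma}\label{lem:dissection}
Let $\sigma_1,\dots,\sigma_T$ be a dissection of a convex polytope in $\R^k$, and let $q_1,\dots,q_T>0$. Then $\sum_iq_iU(\sigma_i)$ is a connected mixture of $O_k(T)$ simplices, each contained in some $\sigma_i$.
\end{lemma}

\begin{proof}
Assume $T\ge2$. Join $i$ and $j$ if $\sigma_i\cap\sigma_j$ has dimension $k-1$. This graph is connected, because a generic segment between two of the simplices avoids all faces of dimension $k-2$. For each edge $ij$ of a spanning tree, choose $k$ affinely independent points in $\sigma_i\cap\sigma_j$, and complete them to adjacent simplices $\tau_{ij}\subset\sigma_i$ and $\tau_{ji}\subset\sigma_j$. Divide $q_iU(\sigma_i)$ equally among the tree edges $ij$ at $i$, and expand the part belonging to $ij$ by Lemma~\ref{lem:link} with $\tau=\tau_{ij}$.
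\end{proof}

Let $S=\{x\ge0:\sum_ix_i\le1\}$ be the corner of $[0,1]^k$ at the origin. We call an ordered $k$-tuple of points a \emph{port}. The next lemma generates a connected mixture from $S$ while leaving the rest of the cube untouched.

\begin{lemma}\label{lem:corner}
Let the probability measure $\mu$ be a connected mixture of size $T$. Let $A:\R^k\to\R^d$ be affine, and suppose that $[A(e_1),\dots,A(e_k)]$ is a face of a knot set used by the mixture. Then there is a sum $H$ of at most $4T$ neurons that vanishes on $\{x\ge0:\sum_ix_i\ge1\}$ and satisfies $(A+H)\#U(S)=\mu$.
\end{lemma}

\begin{proof}
Suppose that a port $P$ lists a face of $V$ and that $v$ is the remaining knot. A \emph{move through $V$} overwrites one entry of $P$ by $v$. One move leads to any other face of $V$, and two moves lead back to $P$.

Take the walk \eqref{eq:walk} starting at the knot set in the hypothesis, and put $P^0=(A(e_1),\dots,A(e_k))$. At each visit, make one or two moves so as to arrive at a face of the next knot set; at the last visit, make any move. Where two moves are made, split the weight between them. After relabeling, we have $\mu=\sum_{j=1}^mq_j\mu_{V_j}$ with $m\le4T$, and ports $P^0,\dots,P^m$ such that $P^j$ arises from $P^{j-1}$ by a move through $V_j$ at some position $i_j$.

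Set $r_j=\sum_{l>j}q_l$ and $b^0=\one$. Obtain $b^j$ from $b^{j-1}$ by multiplying entry $i_j$ by $r_j/r_{j-1}$. The sets
\[
S_j=\mathrm{conv}(0,b^j_1e_1,\dots,b^j_ke_k),\qquad 0\le j\le m,
\]
are nested and have volumes $r_j|S|$. For $j<m$, we have $S_j=\{x\ge0:\ell_j(x)\ge0\}$, where $\ell_j(x)=1-\sum_ix_i/b^j_i$. Passing from $S_{j-1}$ to $S_j$ slides one vertex along an edge. Hence the closure $\sigma_j$ of $S_{j-1}\setminus S_j$ is the simplex with vertices
\[
b^{j-1}_1e_1,\ \dots,\ b^{j-1}_ke_k,\ b^j_{i_j}e_{i_j},
\]
and $|\sigma_j|=q_j|S|$. Let $A_j$ be the affine map that sends these vertices to $P^{j-1}_1,\dots,P^{j-1}_k,P^j_{i_j}$, and let $A_0=A$. Then $A_j\#U(\sigma_j)=\mu_{V_j}$ for $j\ge1$.

For $0\le j<m$, both $A_j$ and $A_{j+1}$ send $b^j_ie_i$ to $P^j_i$ for every $i$. These $k$ points span $\{\ell_j=0\}$, so $A_{j+1}-A_j=a_j\ell_j$ for some $a_j\in\R^d$. Put
\[
H=\sum_{j=0}^{m-1}a_j\rho(\ell_j).
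\]
If $x\ge0$ and $\sum_ix_i\ge1$, all $\ell_j(x)$ are nonpositive and $H(x)=0$. On $\sigma_j$, the functions $\ell_0,\dots,\ell_{j-1}$ are nonnegative and the others are nonpositive, so that $A+H=A_j$ there. Summing over $j$ gives the claim.
\end{proof}

\section{Generating histogram distributions with shallow networks}

We now view the input as a pair $(t,y)\in\R\times\R^{k-1}$ and think of $t$ as time. The following building blocks can be run in succession within one hidden layer.

\begin{definition}
Let $Y\subset\R^{k-1}$, and let $\alpha,\beta:\R^{k-1}\to\R^d$ be affine. A \emph{band over $Y$ from $\alpha$ to $\beta$} with $N$ neurons is a map $R(t,y)=\alpha(y)+\sum_{i=1}^Na_i\rho(\ell_i(t,y))$ such that, for all $y\in Y$, we have $R(t,y)=\alpha(y)$ if $t\le0$ and $R(t,y)=\beta(y)$ if $t\ge1$.
\end{definition}

\begin{lemma}\label{lem:concat}
For $j=1,\dots,m$, let $R_j$ be a band over $Y$ from $\alpha_{j-1}$ to $\alpha_j$. Given $t_0<\dots<t_m$, put $\widehat R_j(t,y)=R_j\big(\frac{t-t_{j-1}}{t_j-t_{j-1}},y\big)$ and define the \emph{concatenation}
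\[
G(t,y)=\alpha_0(y)+\sum_{j=1}^m\big(\widehat R_j(t,y)-\alpha_{j-1}(y)\big).
\]
For $y\in Y$, it equals $\alpha_0(y)$ if $t\le t_0$, equals $\widehat R_j(t,y)$ if $t_{j-1}\le t\le t_j$, and equals $\alpha_m(y)$ if $t\ge t_m$.
\end{lemma}

\begin{proof}
The $j$th summand is $0$ for $t\le t_{j-1}$ and $\alpha_j(y)-\alpha_{j-1}(y)$ for $t\ge t_j$.
\end{proof}

Neuron counts add under concatenation. We call $t_j-t_{j-1}$ the \emph{duration} of $R_j$. For histograms, two kinds of bands suffice.

\begin{theorem}\label{thm:hist}
Let $d,n\ge2$. For every $p\in\mathcal E[0,1]^d_n$, there is a shallow $\Psi\in\NN_{d,d}$ with at most $n^d+12n^{d-1}+d$ neurons such that
\[
\Psi\#U_d=p\qquad\text{and}\qquad\M(\Psi)\le3n^d+48n^{d-1}+2d.
\]
\end{theorem}

\begin{proof}
We work with unit tiles in $[0,n]^d$ and divide the output by $n$ at the end. All bands are over $Q=[0,1]^{d-1}$. For a facet $F$ of a tile $c$, let $\bar F$ denote the opposite facet. Let $\alpha$ be an affine isometry of $Q$ onto $F$, and let $u$ be the inward unit normal of $F$. The \emph{sweep}
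\[
R(t,y)=\alpha(y)+u\rho(t)-u\rho(t-1)
\]
is a band from $\alpha$ to an isometry onto $\bar F$. It pushes $U_d$ to $U(c)$.

Next, let $F'$ be a facet of $c$ perpendicular to $F$, with inward unit normal $u'$. On $Q$, the distance from $\alpha(y)$ to $F'$ is an affine function $z(y)$ of the form $y_i$ or $1-y_i$. The \emph{fold}
\[
R(t,y)=\alpha(y)+u\rho(t)-(u+u')\rho\big(t-1+z(y)\big)+u'\rho(t-1)
\]
changes only the two coordinates in the directions $u$ and $u'$. For $t\in[0,1]$, the distances of $R(t,y)$ from $F$ and $F'$ are $(t,z)$ if $t+z\le1$, and $(1-z,1-t)$ otherwise. The fold is therefore a band from $\alpha$ to an isometry onto $F'$. It maps each of the two halves of $[0,1]\times Q$ isometrically onto the half-tile
\[
c(F,F')=\{x\in c:\dist(x,F)+\dist(x,F')\le1\},
\]
and so pushes $U_d$ to $U(c(F,F'))$.

To turn from $F$ to $F'$, we fold from $F$ to $\bar F'$, sweep from $\bar F'$ to $F'$, fold from $F'$ to $\bar F$, and fold from $\bar F$ to $F'$. We give these four bands durations in the ratio $2:2:1:1$. The half-tiles $c(F,\bar F')$ and $c(F',\bar F)$ are complementary, so the turn generates
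\[
\tfrac13U(c(F,\bar F'))+\tfrac13U(c)+\tfrac13U(c(F',\bar F))=U(c).
\]

We order the tiles as a snake, as in \citet[Section~5]{PMB}. That is, we list the $n^{d-1}$ rows parallel to $e_1$, starting at the origin, so that consecutive rows are neighbors, and traverse them in alternating directions. Consecutive tiles share a facet. We enter the first tile through $\alpha_0(y)=(0,y)$ and leave the last tile opposite to where we enter it. Each tile is then crossed by a sweep, except for at most $2n^{d-1}$ tiles at the ends of rows, which need a turn. Concatenate all these bands on $[0,1]$, giving each tile a total duration equal to its probability under $p$. By Lemma~\ref{lem:concat}, the resulting network generates $p$.

There are $m\le n^d+6n^{d-1}$ bands, of which at most $6n^{d-1}$ are folds. At a junction $t_j$, the last neuron of one band and the first neuron of the next are both multiples of $\rho(t-t_j)$, with output vectors normal to the same facet. They merge into one neuron with at most three nonzero weights. The very first neuron also has at most three, and the very last vanishes on the cube. The middle neuron of a fold has at most five nonzero weights. Finally, $\alpha_0$ takes $d-1$ neurons with two weights each. In total, we have at most $m+6n^{d-1}+d$ neurons and $3m+30n^{d-1}+2d$ weights.
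\end{proof}

Fewer than $d$ inputs cannot give zero error, since the output would lie in a null set. The leading term of the connectivity is within a factor of three of the optimum, even among deep networks. This is a dimension count, suggested by \citet{PMB} and used for function representation by \citet{YLW}.

\begin{theorem}\label{thm:count}
For Lebesgue-almost every $p\in\mathcal E[0,1]^d_n$, every $k$, and every $\Phi\in\NN_{k,d}$ with $\Phi\#U_k=p$, we have $\M(\Phi)\ge n^d-1$.
\end{theorem}

\begin{proof}
For each tile $c$, fix a Lipschitz function $\varphi_c$ supported in $c$ with integral one. Fix $k$, an architecture, and the positions of $M\le n^d-2$ weights $\theta\in\R^M$, all other weights being zero. There are countably many such choices. The map $\theta\mapsto\big(\int\varphi_c\circ\Phi_\theta\,dU_k\big)_c$ is locally Lipschitz, so its image has $(n^d-1)$-dimensional Hausdorff measure zero. If $\Phi_\theta\#U_k=p$, this map returns the vector of values of $p$ on the tiles. These vectors form an open simplex of dimension $n^d-1$.
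\end{proof}

Theorem~\ref{thm:hist} also bears on scalar noise. Composing it with the space-filling map of \citet{BT} gives the error bound of \citet[Theorem~5.1]{PMB}, with the leading constant $22\cdot2^d$ replaced by $3$ and without the term $n^{d-1}s$.

\begin{corollary}\label{cor:scalar}
Let $d,n\ge2$ and $s\ge1$ be integers. For every $p\in\mathcal E[0,1]^d_n$, there is a $\Phi\in\NN_{1,d}$ of depth $O(d(s+\log n))$ with
\[
W(\Phi\#U_1,p)\le\frac{\sqrt d}{n2^s},\qquad \M(\Phi)\le3n^d+48n^{d-1}+O\big(d^2(s+\log n)\big).
\]
Only the weights entering and leaving the last hidden layer depend on $p$.
\end{corollary}

The proof is in Section~\ref{sec:proofs}. Theorem~\ref{thm:count} concerns zero error only, and we do not claim that Corollary~\ref{cor:scalar} is optimal.

\section{General targets in higher dimensions}

We now prove the result on which Theorem~\ref{thm:main} was based.

\begin{theorem}\label{thm:mixture}
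Let the probability measure $\mu$ on $\R^d$ be a connected mixture of size $T$, with knot sets of $k+1$ points. Then $\mu=\Psi\#U_k$ for a shallow $\Psi\in\NN_{k,d}$ with $O_k(T)$ neurons.
\end{theorem}

For $k\ge3$, two opposite corners of the cube hold only a fraction $2/k!$ of its mass. The remaining mass will be carried by bands that are nearly uniform on a simplex, and we construct these first.

Fix a simplex $\Delta\subset\R^{k-1}$ containing $[0,1]^{k-1}$, with vertices $u_1,\dots,u_k$ and barycentric coordinates $\lambda_1(y),\dots,\lambda_k(y)$. Put $\Lambda_i=\lambda_1+\dots+\lambda_i$, so that $\Lambda_0=0$ and $\Lambda_k=1$. We identify a port $P$ with the affine map $P(y)=\sum_i\lambda_i(y)P_i$. The \emph{step}
\begin{equation}\label{eq:step}
R_{P,P'}(t,y)=P(y)+\sum_{i=1}^k(P'_i-P_i)\big[\rho(t-\Lambda_{i-1}(y))-\rho(t-\Lambda_i(y))\big]
\end{equation}
is a band over $\Delta$ from $P$ to $P'$. The simplices $\{y\in\Delta,\ \Lambda_{i-1}\le t\le\Lambda_i\}$, $i=1,\dots,k$, form the usual staircase triangulation of $[0,1]\times\Delta$. On the $i$th of them, the step equals
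\[
\sum_{l<i}\lambda_lP'_l+(t-\Lambda_{i-1})P'_i+(\Lambda_i-t)P_i+\sum_{l>i}\lambda_lP_l,
\]
and the $k+1$ coefficients are the barycentric coordinates of that simplex. The step thus maps it affinely, with the vertices going to $P'_1,\dots,P'_i,P_i,\dots,P_k$.

\begin{lemma}\label{lem:nearly}
Let $k\ge2$ and $\eta>0$. Let $\sigma\subset\R^k$ be a simplex, and let $Z\subset\Delta$ be a convex polytope with nonempty interior. Let each of the ports $P,P'$ consist of affinely independent points of $\sigma$. Then there is a band $R$ over $\Delta$ from $P$ to $P'$ such that
\[
R\#U([0,1]\times Z)\le(1+\eta)\,U(\sigma).
\]
\end{lemma}

\begin{proof}
For any two ports $P,P'$ as in the statement and almost every $P''\in\sigma^k$, all the lists
\[
P''_1,\dots,P''_i,P_i,\dots,P_k\qquad\text{and}\qquad P'_1,\dots,P'_i,P''_i,\dots,P''_k\qquad(1\le i\le k)
\]
are affinely independent. Concatenating $R_{P,P''}$ and $R_{P'',P'}$ on $[0,1]$ then gives a band from $P$ to $P'$ that pushes $U([0,1]\times Z)$ to a measure on $\sigma$ with bounded density. We call it a \emph{connector}.

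Consider the maps $E(x)=x_0+rx$, $r>0$, for which $E([0,1]\times\Delta)$ lies in the interior of $\sigma$. The sets $E([0,1]\times Z)$ are homothetic copies of one convex body, and every interior point of $\sigma$ lies in arbitrarily small ones. By the Vitali covering theorem, there are finitely many such maps $E_1,\dots,E_J$ for which the sets $\Omega_a=E_a([0,1]\times Z)$ are disjoint and their union $\Omega$ has volume at least $|\sigma|/(1+\eta/2)$.

On $[0,1]\times\Delta$, the map $E_a$ coincides with the step from $(E_a(0,u_i))_i$ to $(E_a(1,u_i))_i$, because the sum in \eqref{eq:step} telescopes. Both ports consist of affinely independent points of $\sigma$. Join $P$, these $J$ steps, and $P'$ by $J+1$ connectors. Give each connector duration $\varepsilon/(J+1)$, and give the $a$th step duration $(1-\varepsilon)|\Omega_a|/|\Omega|$. The concatenation $R$ satisfies
\[
R\#U([0,1]\times Z)=(1-\varepsilon)U(\Omega)+\varepsilon\nu,
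\]
where $\nu$ has a bounded density on $\sigma$ and does not depend on $\varepsilon$. Since $U(\Omega)\le(1+\eta/2)U(\sigma)$, any sufficiently small $\varepsilon>0$ will do.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
For $k=1$, the cube is $S$, and Lemma~\ref{lem:corner} applies with a suitable $A$. For $k=2$, the cube is the union of $S$ and $\one-S$. Choose $A$ as in Lemma~\ref{lem:corner}. Since $x\mapsto\one-x$ exchanges $e_1$ and $e_2$, the lemma also applies to $x\mapsto A(\one-x)$. With the two resulting sums $H$ and $H'$, take $\Psi(x)=A(x)+H(x)+H'(\one-x)$.

From now on, let $k\ge3$. Put
\[
\eta=|S|=\frac1{k!},\qquad \theta=(1+\eta)^2(1-2\eta)=1-3\eta^2-2\eta^3<1 .
\]
We use the volume-preserving coordinates $t=\sum_ix_i$ and $y=(x_1,\dots,x_{k-1})$. The cube consists of $S$, $\one-S$, and the body $B=\{x\in[0,1]^k:1\le t\le k-1\}$, which has volume $1-2\eta$.

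\medskip\noindent\emph{Step 1: A finite list of bands.}
For $[a,b]\subset[1,k-1]$, let
\[
Z_{[a,b]}=\Big\{y\in[0,1]^{k-1}:a-1\le\sum_iy_i\le b\Big\}.
\]
The cross-section of $B$ at time $t$ is $Z_{[t,t]}$, and it is contained in $Z_{[a,b]}$ if $t\in[a,b]$. The volume $|Z_{[a,b]}|$ is positive and continuous in $(a,b)$. By compactness, we can divide $[1,k-1]$ into finitely many closed intervals $I$ such that
\begin{equation}\label{eq:section}
|Z_I|\le(1+\eta)|Z_{[t,t]}|\qquad\text{for all }t\in I .
\end{equation}
Fix a simplex $\sigma\subset\R^k$. For each $I$ and each pair of ports made of $k$ distinct vertices of $\sigma$, fix a band according to Lemma~\ref{lem:nearly} with $Z=Z_I$. This finite list depends only on $k$. Its members therefore have $O_k(1)$ neurons.

\medskip\noindent\emph{Step 2: The body.}
Write $\mu$ as in \eqref{eq:walk}. Choose $1=t_0<\dots<t_m=k-1$ such that the slabs $B_j=B\cap\{t_{j-1}\le t\le t_j\}$ have volumes $(1-2\eta)q_j$. If an endpoint of some $I$ lies in $(t_{j-1},t_j)$, split the slab there, and replace $V_j$ by two copies with the weight divided accordingly. We may thus assume that each $[t_{j-1},t_j]$ lies in a single interval $I_j$, and that $m\le2T+O_k(1)$.

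Choose ports $P^0,\dots,P^m$ such that $P^{j-1}$ and $P^j$ both list faces of $V_j$. Let $\pi_j:\R^k\to\R^d$ be an affine map sending the vertices of $\sigma$ to the knots of $V_j$. Then $P^{j-1}$ and $P^j$ are the images under $\pi_j$ of two ports made of distinct vertices of $\sigma$. Let $R_j$ be the band from Step~1 for these two ports and $I_j$. The map $\pi_j\circ R_j$ is a band from $P^{j-1}$ to $P^j$. Let $G$ be the concatenation of these bands at the times $t_j$. It has $O_k(T)$ neurons.

Let $\nu_j$ be the image of Lebesgue measure on $B_j$ under the time-rescaled band $\widehat R_j$. The slab $B_j$ lies in the prism $[t_{j-1},t_j]\times Z_{I_j}$, whose volume is at most $(1+\eta)|B_j|$ by \eqref{eq:section}. Lemma~\ref{lem:nearly} therefore gives
\begin{equation}\label{eq:dominated}
\nu_j\le(1+\eta)^2|B_j|\,U(\sigma)=\theta q_jU(\sigma).
\end{equation}
The image of Lebesgue measure on $B$ under $G$ is $\sum_j\pi_j\#\nu_j=\mu-\kappa$, where
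\[
\kappa=\sum_j\pi_j\#\kappa_j,\qquad\kappa_j=q_jU(\sigma)-\nu_j .
\]
By \eqref{eq:dominated}, $\kappa$ is a positive measure. Its mass is $2\eta$.

\medskip\noindent\emph{Step 3: The values at the corners.}
On $S$, we have $t\le t_0$, so $G$ equals the affine map $A(x)=P^0(y)$ there. The port $P^0$ is the composition of $\pi_1$ with an affine bijection from $\Delta$ onto a facet of $\sigma$. The $y$-coordinates of $e_1,\dots,e_k$ are affinely independent points of $\Delta$. Their images in that facet, together with the opposite vertex of $\sigma$, span a simplex $\tau\subset\sigma$. By construction, $[A(e_1),\dots,A(e_k)]$ is a face of the knot set $\pi_1(\tau)$.

Likewise, $G$ equals $A'(x)=P^m(y)$ on $\one-S$, and $[A'(\one-e_1),\dots,A'(\one-e_k)]$ is a face of $\pi_m(\tau')$ for some simplex $\tau'\subset\sigma$.

\medskip\noindent\emph{Step 4: The missing mass.}
The polytope $B_j$ has at most $2k+2$ facets, and $R_j$ has $O_k(1)$ neurons. Hence $B_j$ splits into $O_k(1)$ full-dimensional polytopes, each with $O_k(1)$ facets, on which $\widehat R_j$ is affine. These affine maps are invertible, since $\nu_j$ is absolutely continuous by \eqref{eq:dominated}. The density of $\nu_j$ is therefore constant on the regions of an arrangement of $O_k(1)$ hyperplanes. It follows that the density of $\kappa_j$ is constant on each member of a dissection of $\sigma$ into $O_k(1)$ simplices.

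Put $\varepsilon_j=(1-\theta)q_j/4$. By \eqref{eq:dominated}, the density of $\kappa_j-3\varepsilon_jU(\sigma)$ is positive on each of these simplices. Lemma~\ref{lem:dissection} expresses this measure as a connected mixture of $O_k(1)$ simplices in $\sigma$. Let $\tau''$ be one of them. Expand the three remaining copies of $\varepsilon_jU(\sigma)$ by Lemma~\ref{lem:link}, applied to $\tau$, $\tau'$, and $\tau''$, respectively. We obtain $\kappa_j$ as a connected mixture of size $O_k(1)$ that uses $\sigma$, $\tau$, and $\tau'$.

By \eqref{eq:push}, $\pi_j\#\kappa_j$ is a connected mixture that uses $V_j$. Consecutive $V_j$ are adjacent. Thus $\kappa$ is a connected mixture of size $O_k(T)$, and it uses $\pi_1(\tau)$ and $\pi_m(\tau')$.

\medskip\noindent\emph{Step 5: The correction.}
By Steps~3 and~4, Lemma~\ref{lem:corner} applies to the probability measure $\kappa/(2\eta)$, once with $A$ and once with $x\mapsto A'(\one-x)$. Let $H$ and $H'$ be the resulting sums of $O_k(T)$ neurons, and set
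\[
\Psi(x)=G(x)+H(x)+H'(\one-x).
\]
Within the cube, the second term vanishes outside $S$, and the third vanishes outside $\one-S$. The body contributes $\mu-\kappa$ to $\Psi\#U_k$, and each corner contributes $\eta\cdot\kappa/(2\eta)$. Hence $\Psi\#U_k=\mu$.
\end{proof}

\section{Conclusion}

With uniform noise on a cube, shallow and deep ReLU networks generate the same distributions. In the worst case, the price of removing depth is proportional to the number of pieces. For histograms, one hidden layer gives zero error with asymptotically three weights per tile in every dimension, and no depth can bring this below one weight per tile. We do not know the best constant between one and three. The constant $C_k$ in Theorem~\ref{thm:main} comes from a covering argument at accuracy $1/k!$, and we have not tried to optimize it. It would also be interesting to determine which convex bodies behave like the cube and which like the ball. Our proof needs a corner that is a simplex, so it leaves even the octahedron open.

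\section{Omitted proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:width}}

\begin{proof}
Let $r=D-2$, and let $v_j=(1,j,j^2,j^3)^\top$ for $0\le j<J$. Any four or fewer distinct $v_j$ are linearly independent. Divide $[0,1]^k$ into $J$ cubes of side $m^{-r}$. Number them by the integer $j(x)$ whose $kr$ digits in base $m$ are the first $r$ digits of each of $x_1,\dots,x_k$. Define
\[
h(x)=\rho\Big(1-4\sum_{i=1}^k\big(\tfrac12-\dist(m^rx_i,\Z)\big)\Big),\qquad\Phi(x)=h(x)\,v_{j(x)}.
\]
The function $h$ takes values in $[0,1]$ and equals $1$ at the center of each small cube. It vanishes unless $\dist(m^rx_i,\Z)\ge1/4$ for all $i$. Thus $\Phi$ is continuous, has $O_k(J)$ pieces, and maps the cube onto the star $\bigcup_j[0,v_j]$.

We first realize $\Phi$ as a network. The function $\dist(m^rx_i,\Z)$ is the $r$-fold iterate of $z\mapsto\dist(mz,\Z)$, which takes $r$ hidden layers of width $O(m)$. In parallel, we extract the digits in the usual way \citep[cf.][]{BMM}, by iterating $z\mapsto mz-\lfloor mz\rfloor$ and carrying the digits forward. Here the floor function is replaced by a continuous piecewise linear function with $O(m)$ breakpoints that agrees with it at all points of $[0,m]$ at distance at least $m^{-r}/4$ from $\Z$. The digits are then correct wherever $h>0$. One more hidden layer computes $h$.

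By polarization, each of $1,j,j^2,j^3$ is a linear combination of $1$ and $O_{k,D}(1)$ terms $\xi^e$, where $e\in\{1,2,3\}$ and $\xi$ is a sum of at most three digits, repetitions allowed. For $h\in[0,1]$ and integers $0\le\xi\le3m$,
\[
h\,\xi^e=\sum_{l=1}^{3m}\big(l^e-(l-1)^e\big)\big[\rho(h+\xi-l)-\rho(\xi-l)\big].
\]
The right side vanishes for $h=0$ and arbitrary real $\xi$. A last hidden layer of width $O_{k,D}(m)$ therefore produces $\Phi$.

Now let $\Psi$ be shallow with $\Psi\#U_{k'}=\Phi\#U_k$. Comparing supports shows that $\Psi([0,1]^{k'})$ is the star. The part of a region of $\Psi$ inside the open cube has a convex image, which must lie in a single segment $[0,v_j]$. The Jacobian there is of the form $v_jw^\top$. We say that the region has \emph{type $j$} if $w\ne0$. Every type occurs, since the whole star is covered.

Fix $j$, and follow a generic segment in the cube from a region of type $j$ to a region of another type. At some point lying on a single crease, it passes from a region of type $j$ to one that is not of type $j$. The jump of the Jacobian there has the form
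\[
\pm\big(v_jw^\top-v_{j'}w'^\top\big),\qquad j'\ne j,\quad w\ne0,
\]
where $w'$ may be zero. Assign this crease to $j$. If the same crease is also assigned to $i$, then (J) gives two such expressions for the same matrix. Linear independence of the at most four vectors involved forces $i\in\{j,j'\}$. Each crease is thus assigned to at most two indices, and there are at least $J/2$ creases.
\end{proof}

\subsection{Proof of Theorem \ref{thm:round}}

\begin{proof}
Let $K$ be the support of $\gamma$, and let $f(x)=\max(0,x_1,x_2)$. Suppose that $\Psi=(F,\psi)$ is shallow and that $\Psi\#\gamma=\Phi\#\gamma$. Then $F\#\gamma=\gamma$, and $\psi=f\circ F$ on $K$ by continuity. Let $X_i$ be the regions of $\Psi$ that meet $K$, and let $F_i$ be the affine map that agrees with $F$ on $X_i$. Each $F_i$ is invertible, since $\gamma$ has a density.

Let $\omega$ be Lebesgue measure in the Gaussian case, and surface measure on the unit sphere in the case of the ball. We claim the following.
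\begin{quote}
($*$) For the regions with $\omega(X_i)>0$, the maps $F_i$ are linear and orthogonal, and the sets $F_i(X_i)$ overlap only in $\omega$-null sets.
\end{quote}

In the Gaussian case, let $p$ and $p_i$ be the densities of $\gamma$ and $F_i\#\gamma$. Take a point $z$ on the boundary of none of the sets $F_i(X_i)$, and let $I=\{i:z\in F_i(X_i)\}$. Near $z$, we have $p=\sum_{i\in I}p_i$. By analyticity, this identity holds on all of $\R^k$. Integrating shows that $I$ has a single element $i$. Then $p_i=p$, so $F_i$ is linear and orthogonal. This proves ($*$).

In the case of the ball, $F(K)=K$. Write a point $z$ of the sphere as $F_i(x)$ with $x\in\overline{X_i}\cap K$. Since $z$ is an extreme point of $K$ and $F_i$ is injective, $x$ is an extreme point of $\overline{X_i}\cap K$. Thus $x$ lies on the sphere or is one of the finitely many vertices of $\overline{X_i}$. If $F_i$ is not linear and orthogonal, it maps the sphere to a different ellipsoid, which meets the sphere in an $\omega$-null set. So, up to a null set, the sphere is covered by the sets $F_i(X_i)$ with $F_i$ orthogonal. These maps preserve $\omega$, and $\sum_i\omega(X_i)$ is the total mass of $\omega$. Hence all other regions are $\omega$-null, and the covering has no overlap of positive measure. This proves ($*$).

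Now take a crease $E$ that meets the interior of $K$. Choose a point of $E\cap\mathrm{supp}\,\omega$ that lies on no other crease. For the ball, this is possible because $E$ meets the unit sphere in a sphere of dimension $k-2\ge1$. The two regions $X_i,X_j$ at this point have positive $\omega$-measure, so $F_i^{-1}\circ F_j$ is an orthogonal map fixing $E$ pointwise. It is either the identity or the reflection in $E$. In the second case, the two halves of a small ball around the point have the same image, contrary to ($*$). So $F_i=F_j$, and by (J) the Jacobian of $F$ has no jump across $E$.

It follows that $F$ is a single orthogonal map on $K$, so that $f=\psi\circ F^{-1}$ agrees on $K$ with a shallow network. But the gradient of $f$ jumps across $\{x_1=0\}$ where $x_2<0$ and does not jump where $x_2>0$. This contradicts (J).
\end{proof}

\subsection{Proof of Corollary \ref{cor:scalar}}

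\begin{proof}
Let $\Psi$ be the network of Theorem~\ref{thm:hist}. It consists of $m\le4n^d$ bands with junction times $t_j$. Let $h$ be the piecewise linear function with $h(t_j)=j$ that is affine between junctions. Sweeps and folds are continuous and piecewise isometric on $[0,1]\times Q$, and hence $1$-Lipschitz there. On $[0,1]^d$, we therefore have
\begin{equation}\label{eq:lip}
|\Psi(t,y)-\Psi(t',y')|\le\frac{|h(t)-h(t')|+|y-y'|}{n}.
\end{equation}

Let $g_r$ be the $r$-fold iterate of the tent map $x\mapsto1-|2x-1|$ on $[0,1]$. Put $a=s+\lceil\log_2(8\sqrt d\,n^d)\rceil$ and
\[
\Gamma(x)=\big(x,\ g_a(x),\ g_{a+s}(x),\ \dots,\ g_{a+(d-2)s}(x)\big).
\]
The map $g_r$ takes each dyadic interval of length $2^{-r}$ affinely onto $[0,1]$. Conditioning on one coordinate after another, we see that $\Gamma\#U_1$ and $U_d$ give the same mass to every dyadic box with sides $2^{-a},2^{-s},\dots,2^{-s}$. Couple the two measures within these boxes. The increments of $h$ over the $2^a$ time intervals sum to $m$, so \eqref{eq:lip} yields
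\[
W\big((\Psi\circ\Gamma)\#U_1,p\big)\le\frac{m2^{-a}+\sqrt{d-1}\,2^{-s}}{n}\le\frac1{n2^s}\Big(\frac1{2\sqrt d}+\sqrt{d-1}\Big)\le\frac{\sqrt d}{n2^s}.
\]

The map $\Gamma$ does not depend on $p$. It is computed by $a+(d-2)s=O(d(s+\log n))$ hidden layers, each of which applies one tent map and carries at most $d$ nonnegative values forward, at a cost of $O(d)$ weights. Since $\Gamma\ge0$, we can take $\Phi=\Psi\circ\rho\circ\Gamma$, whose connectivity is $\M(\Psi)+\M(\Gamma)$.
\end{proof}

\end{document}
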